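# Grounded Laplacians of Directed Signed Matrix-Weighted Networks: A Short Proof of Positive Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of the grounded Laplacian decides whether a network follows an external signal. For directed signed matrix-weighted networks, Niu, Mao, Liao, Wu and Huang proved this matrix positive stable under two conditions. Root vertices must have definite grounding weights with gains above explicit thresholds, and all other vertices must be in-degree-dominated and reachable from a root through definite edges. This paper derives their theorem from a single estimate. The quadratic form is bounded on the support of the test vector, where edges leaving the support act as extra grounding. The bound is strictly positive as it stands, so no lifted network, equality case or kernel computation is needed. We also reprove their scaled certificate and show that, when the local residuals are positive semi-definite, its kernel test is necessary as well as sufficient for positive stability. Their non-trivial consensus design is recovered as an application.

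**Highlights**

- One inequality on the support of an eigenvector proves the in-degree dominance criterion.
- Reachability is used only to find one definite edge entering that support.
- With positive semi-definite residuals, positive stability is equivalent to nonsingularity.

## 1. Introduction

When some agents of a diffusively coupled network are tied to a reference signal, the tracking error obeys $\dot e=-L_Be$. The grounded Laplacian $L_B=L+G$ is the sum of the network Laplacian and a block diagonal grounding term. The error decays from every initial state exactly when $L_B$ is *positive stable*, that is, when its spectrum lies in the open right half-plane.

For scalar weights, including the signed weights of Altafini [3], this is a question of diagonal dominance. The classical argument, associated with Taussky [4] and Shivakumar and Chew [5], considers the coordinates of largest modulus in an eigenvector and follows a chain to a strictly dominant row. Matrix weights [6] make the problem harder, because each edge measures vectors with its own, possibly singular, quadratic form. Block dominance in the semi-definite order was studied by Elsner and Mehrmann [7] and Nabben [8].

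Niu et al. [1, Theorem 1] obtained a criterion that allows directed, signed and singular matrix weights together. It was later used for noisy networks in [2]. We know of two proofs, both in [1]. The first passes to a cooperative network on $2N$ vertices, following the lifting of Hendrickx [9]. It bounds the quadratic form of that network, determines the equality case, propagates zeros along lifted paths, and transfers the spectrum back. The second is shorter and specializes the scaled certificate [1, Theorem 2 and Corollary 1]. It writes the form as a Dirichlet energy plus residuals, describes its zero set by a coupled linear system, and solves that system along paths. A related splitting into an undirected part and a degree imbalance appears in [10].

Both proofs first show that the form is nonnegative and then investigate where it vanishes. We remove the second stage. Our starting point is the elementary edge inequality already used in [1, Lemma 2], but we apply it only to edges with both ends in the support of the vector. An edge with just one end in the support has no cross term to absorb, so its weight stays on the diagonal and can make the bound strict. Two familiar ideas lie behind this: a vertex held at zero grounds its neighbors, and a chain must cross the boundary of a distinguished index set, as in [4, 5].

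The contributions are the following.

1. We prove [1, Theorem 1], with its hypotheses and thresholds unchanged, from one estimate and without auxiliary lemmas. The whole proof is Appendix A. Under a vertex-ordering condition, the same estimate covers indefinite symmetric weights.
2. We reprove [1, Theorem 2]. Under its hypothesis $R_i(p)\succeq0$, we show that positive stability is equivalent to $\ker L\cap\ker G=\{0\}$. In [1] this equivalence is obtained under a balance condition. As a consequence, positive gains may equal their thresholds.
3. We recover the non-trivial consensus design of [1], for a fixed graph satisfying its hypotheses and for switching among finitely many such graphs.

Sections 2 and 3 set up the model. Section 4 states the stability results, and Section 5 applies them. Section 6 works through an example, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

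### 2.1. Notations

The conjugate transpose of $x$ is $x^*$, and $\operatorname{sym}(M)=(M+M^\top)/2$. The symbols $\succeq$ and $\succ$ refer to the semi-definite order on real symmetric matrices. For a positive or negative semi-definite matrix $M$, let $\operatorname{sgn}(M)$ be $1$ or $-1$ accordingly, with $\operatorname{sgn}(0)=0$. Put $|M|=\operatorname{sgn}(M)M\succeq0$.

### 2.2. Graph Theory

A directed signed matrix-weighted graph has vertex set $\mathcal V=\{1,\dots,N\}$ and weights $A_{ij}\in\mathbb R^{d\times d}$, with $A_{ii}=0$. Each weight is symmetric and either positive or negative semi-definite. A nonzero $A_{ij}$ represents an edge from $j$ to $i$, and we write $s_{ij}=\operatorname{sgn}(A_{ij})$. The edge is *definite* if $|A_{ij}|\succ0$. The degrees and the imbalance of vertex $i$ are

$$
D_i^{\rm in}=\sum_j|A_{ij}|,\qquad D_i^{\rm out}=\sum_j|A_{ji}|,\qquad H_i=D_i^{\rm out}-D_i^{\rm in}.
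$$

### 2.3. Matrix-Weighted Networks

The signed Laplacian $L\in\mathbb R^{Nd\times Nd}$ has diagonal blocks $D_i^{\rm in}$ and off-diagonal blocks $-A_{ij}$. On a vector $x$ with $d$-dimensional blocks $x_1,\dots,x_N$, it acts by

$$
(Lx)_i=\sum_j|A_{ij}|(x_i-s_{ij}x_j). \tag{1}
$$

The *support* of $x$ is the set $\{i:x_i\ne0\}$.

## 3. Problem Statement

Agent $i$ receives a signal $x_0\in\mathbb R^d$ through a gain $\delta_i\ge0$ and a symmetric, positive or negative semi-definite weight $B_i$:

$$
\dot x_i=\sum_j|A_{ij}|(s_{ij}x_j-x_i)+\delta_i|B_i|\big(\operatorname{sgn}(B_i)x_0-x_i\big). \tag{2}
$$

The linear part of (2) is $-L_B$, where

$$
L_B=L+G,\qquad G=\operatorname{blkdiag}(G_1,\dots,G_N),\qquad G_i=\delta_i|B_i|\succeq0.
$$

The task is to deduce positive stability of $L_B$ from conditions on the graph and the gains.

## 4. Positive Stability of the Grounded Laplacian

### 4.1. Main Result: The In-Degree Dominance Criterion

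The two definitions, the assumption and the theorem below are due to [1].

**Definition 1 (Positive-Negative Path).** A directed path is *positive-negative* if all its edges are definite.

**Definition 2 (In-Degree-Dominated).** Vertex $i$ is *in-degree-dominated* if $H_i\preceq0$.

**Assumption 1.** The set $\mathcal V$ is the disjoint union of a root set $\mathcal V_1$ and a set $\mathcal V_2$, and every vertex of $\mathcal V_2$

1. is in-degree-dominated, and
2. is the end of a positive-negative path that starts in $\mathcal V_1$.

**Theorem 1.** *Let Assumption 1 hold. For every $i\in\mathcal V_1$, suppose that $|B_i|\succ0$ and*

$$
\delta_i>C_i:=\tfrac12\lambda_{\max}\big(|B_i|^{-1}H_i\big). \tag{3}
$$

*Then $\operatorname{sym}(L_B)\succ0$, and $L_B$ is positive stable.*

*Proof:* See Appendix A. ∎

The proof rests on the following estimate, in which $S$ is the support of $x$:

$$
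2\operatorname{Re}x^*L_Bx\ \ge\ \sum_{i\in S}x_i^*\Big[\,2G_i-H_i+\sum_{j\notin S}\big(|A_{ij}|+|A_{ji}|\big)\Big]x_i. \tag{4}
$$

All the brackets are positive semi-definite, and at least one is positive definite.

**Remark 1.** Deleting the sum over $j\notin S$ turns (4) into the signed version of [1, Lemma 2]. That weaker bound can vanish at nonzero vectors, which is why the proofs in [1] go on to study equations linking $x_i$ to $x_j$. The proof through (4) never derives a relation between two blocks of $x$.

Because no equality case is used, the argument also applies outside the model of Section 2, where an edge need not have a sign.

**Corollary 1.** *Allow the $A_{ij}$ to be arbitrary real symmetric matrices, and define the degrees and the blocks of $L$ using $|A_{ij}|=(A_{ij}^2)^{1/2}$. Suppose that, for some numbering of the vertices,*

$$
2G_i-H_i\succeq0\quad\text{and}\quad 2G_i-H_i+\sum_{j<i}\big(|A_{ij}|+|A_{ji}|\big)\succ0\qquad\text{for all } i.
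$$

*Then $L_B$ is positive stable.*

*Proof:* See Appendix B. ∎

### 4.2. Second Result: Exactness of the Scaled Certificate

Nothing in this subsection is needed for Theorem 1. Following [1], take $p_1,\dots,p_N>0$ and set

$$
P=\operatorname{blkdiag}(p_iI_d),\qquad R_i(p)=p_iG_i+\tfrac12\Big(p_iD_i^{\rm in}-\sum_jp_j|A_{ji}|\Big).
$$

Write $Q=\operatorname{sym}(PL_B)$ and $\|e\|_P=(e^*Pe)^{1/2}$. The *joint kernel* $\mathcal K\subseteq\mathbb R^{Nd}$ is the solution space of

$$
|A_{ij}|^{1/2}(x_i-s_{ij}x_j)=0,\qquad R_i(p)x_i=0\qquad\text{for all } i,j. \tag{5}
$$

**Theorem 2.** *Assume that $R_i(p)\succeq0$ for all $i$.*

1. *Every $x\in\mathbb R^{Nd}$ satisfies*
$$
x^\top Qx=\tfrac12\sum_{i,j}p_i(x_i-s_{ij}x_j)^\top|A_{ij}|(x_i-s_{ij}x_j)+\sum_ix_i^\top R_i(p)x_i. \tag{6}
$$
2. *The spaces $\ker Q$, $\mathcal K$, $\ker L\cap\ker G$ and $\ker L_B$ coincide. They are trivial if and only if $Q\succ0$, and if and only if $L_B$ is positive stable.*
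3. *In that case $\gamma_p=\lambda_{\min}(P^{-1/2}QP^{-1/2})$ is positive. Every eigenvalue $\lambda$ of $L_B$ has $\operatorname{Re}\lambda\ge\gamma_p$, and every solution of $\dot e=-L_Be$ satisfies $\|e(t)\|_P\le\exp(-\gamma_pt)\|e(0)\|_P$ for $t\ge0$.*

*Proof:* See Appendix C. ∎

**Remark 2.** Statements 1 and 3, and the equivalence of $Q\succ0$ with $\mathcal K=\{0\}$, make up [1, Theorem 2]. Our proof of these parts follows the same lines. The rest of statement 2 extends [1, Corollary 2], which assumes the balance equations $p_iD_i^{\rm in}=\sum_jp_j|A_{ji}|$.

**Corollary 2.** *Theorem 1 remains true if (3) is replaced by the two conditions $\delta_i\ge C_i$ and $\delta_i>0$.*

*Proof:* See Appendix D. ∎

## 5. Application: Non-Trivial Consensus

Non-trivial consensus means that all agents converge to a prescribed vector $\theta\ne0$. Let

$$
W_i=\sum_{j:\,s_{ij}=-1}|A_{ij}|
$$

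be the total antagonistic weight entering vertex $i$. The design of [1] is

$$
B_i=W_i,\qquad \delta_i=\delta,\qquad x_0=(1+2/\delta)\theta. \tag{7}
$$

Only agents with an incoming negative edge are affected by the signal. Call a graph together with a gain $\delta>0$ *admissible* if Assumption 1 holds and

$$
W_i\succ0,\qquad \delta\ge\tfrac12\lambda_{\max}(W_i^{-1}H_i)\qquad\text{for all } i\in\mathcal V_1.
$$

**Theorem 3.** *Let system (2) switch among finitely many admissible graph–gain pairs, with finitely many switches in each bounded time interval. Apply (7) in each mode. Then there is $\gamma>0$, independent of the switching signal, such that the error $\varepsilon=x-\mathbf 1_N\otimes\theta$ satisfies*

$$
\|\varepsilon(t)\|_2\le\exp(-\gamma t)\|\varepsilon(0)\|_2,\qquad t\ge0.
$$

*Proof:* See Appendix E. ∎

**Remark 3.** A single mode gives [1, Theorem 3]. Several modes give the switching result [1, Theorem 5] for mode-dependent gains, with no dwell time. Dwell times were already avoided in [2], in a stochastic setting.

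## 6. Illustrative Example

Take $N=3$, $d=2$ and the directed cycle with weights

$$
A_{21}=I,\qquad A_{32}=-I,\qquad A_{13}=-\operatorname{diag}(1,0).
$$

Then $H_1=\operatorname{diag}(0,1)$, $H_2=0$ and $H_3=-\operatorname{diag}(0,1)$, so Assumption 1 holds with $\mathcal V_1=\{1\}$. Ground only vertex 1, with $B_1=I$ and $\delta_1=1>C_1=1/2$.

The matrices $2G_i-H_i$ are $\operatorname{diag}(2,1)$, $0$ and $\operatorname{diag}(0,1)$. On their own they control neither $x_2$ nor the first coordinate of $x_3$. Estimate (4) supplies a definite bracket for every $x\neq0$:

| First nonzero block of $x$ | Lower bound for its bracket in (4) |
|---|---|
| $x_1$ | $\operatorname{diag}(2,1)$ |
| $x_2$ | $I$ |
| $x_3$ | $2I$ |

As a check, $\det(zI+L_B)=(z+1)^3(z^3+4z^2+5z+1)$. By the Routh–Hurwitz test, all its roots have negative real part.

## 7. Conclusion

The in-degree dominance criterion of [1] follows from one estimate on the support of an eigenvector. Dominance and the gain thresholds make every term nonnegative, and a root or a single definite edge makes one term positive. When the scaled residuals are positive semi-definite, a zero eigenvalue is the only possible obstruction to positive stability.

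## Appendix A. Proof of Theorem 1

On $\mathcal V_2$ we have $H_i\preceq0\preceq2G_i$. On $\mathcal V_1$, the symmetric matrix $|B_i|^{-1/2}H_i|B_i|^{-1/2}$ is similar to $|B_i|^{-1}H_i$, so $H_i\preceq2C_i|B_i|\prec2G_i$.

Let $0\ne x\in\mathbb C^{Nd}$ have support $S$. Expanding $(x_i-s_{ij}x_j)^*|A_{ij}|(x_i-s_{ij}x_j)\ge0$ gives

$$
2\operatorname{Re}x_i^*A_{ij}x_j\le x_i^*|A_{ij}|x_i+x_j^*|A_{ij}|x_j. \tag{A.1}
$$

Using this for $i,j\in S$ only, we obtain (4):

$$
\begin{aligned}
2\operatorname{Re}x^*L_Bx
&=\sum_{i\in S}x_i^*\big(2G_i+2D_i^{\rm in}\big)x_i-\sum_{i,j\in S}2\operatorname{Re}x_i^*A_{ij}x_j\\
&\ge\sum_{i\in S}x_i^*\Big[2G_i+2D_i^{\rm in}-\sum_{j\in S}\big(|A_{ij}|+|A_{ji}|\big)\Big]x_i\\
&=\sum_{i\in S}x_i^*\Big[2G_i-H_i+\sum_{j\notin S}\big(|A_{ij}|+|A_{ji}|\big)\Big]x_i.
\end{aligned}
$$

Every bracket in the last line is positive semi-definite. If $S$ contains a root, the bracket of that root is positive definite. Otherwise, a positive-negative path from a root into $S$ has an edge from some $j\notin S$ to some $i\in S$, and the bracket of $i$ is at least $|A_{ij}|\succ0$.

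In both cases $\operatorname{Re}x^*L_Bx>0$, so $\operatorname{sym}(L_B)\succ0$. If $L_Bx=\lambda x$, the same inequality reads $(\operatorname{Re}\lambda)\|x\|_2^2>0$. ∎

## Appendix B. Proof of Corollary 1

In an orthonormal eigenbasis of $A_{ij}$, inequality (A.1) is a sum of scalar inequalities $2a\operatorname{Re}(\bar uv)\le|a|(|u|^2+|v|^2)$, one for each eigenvalue $a$. Hence (A.1) and (4) hold for all symmetric weights.

Let $x$ be an eigenvector of $L_B$ with eigenvalue $\lambda$ and support $S$. All brackets in (4) are positive semi-definite. The bracket of $i=\min S$ is positive definite, because every $j<i$ lies outside $S$. Thus $\operatorname{Re}\lambda>0$. ∎

## Appendix C. Proof of Theorem 2

Put $y_{ij}=x_i-s_{ij}x_j$. Expanding the square shows that

$$
2x_i^\top|A_{ij}|y_{ij}=y_{ij}^\top|A_{ij}|y_{ij}+x_i^\top|A_{ij}|x_i-x_j^\top|A_{ij}|x_j.
$$

Multiply by $p_i/2$, sum over $i$ and $j$, and add $x^\top PGx$. By (1), the result is (6). All terms of (6) are nonnegative, so $Q\succeq0$ and

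$$
\ker Q=\{x:x^\top PL_Bx=0\}=\mathcal K.
$$

If $x\in\mathcal K$, then $Lx=0$ by (1) and (5). It follows that $0=x^\top PL_Bx=\sum_ip_ix_i^\top G_ix_i$, and so $Gx=0$. Therefore

$$
\mathcal K\subseteq\ker L\cap\ker G\subseteq\ker L_B\subseteq\{x:x^\top PL_Bx=0\}=\mathcal K,
$$

and the four spaces coincide. If they are nontrivial, then $Q$ and $L_B$ are singular. In that case $Q$ is not positive definite and $L_B$ is not positive stable.

If they are trivial, then $Q\succ0$, $\gamma_p>0$ and $Q\succeq\gamma_pP$. Every real or complex solution of $\dot e=-L_Be$ satisfies

$$
\frac{d}{dt}\|e\|_P^2=-2e^*Qe\le-2\gamma_p\|e\|_P^2,
$$

which integrates to the contraction bound. For an eigenpair $(\lambda,v)$, apply this bound to $e(t)=\exp(-\lambda t)v$ to get $\operatorname{Re}\lambda\ge\gamma_p>0$. This proves statements 2 and 3. ∎

## Appendix D. Proof of Corollary 2

The first paragraph of Appendix A now gives $2G_i-H_i\succeq0$ for all $i$. For $p_i\equiv1$ we have $2R_i(p)=2G_i-H_i$, so Theorem 2 applies.

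Suppose that $0\ne x\in\ker L\cap\ker G$. Since $G_i\succ0$ on $\mathcal V_1$, the support of $x$ contains no root. The second case in Appendix A then gives $x^\top L_Bx>0$, contradicting $L_Bx=0$. Hence $\ker L\cap\ker G=\{0\}$, and Theorem 2 yields both conclusions. ∎

## Appendix E. Proof of Theorem 3

Under (7), when all agents are at $\theta$, the right-hand side of (2) equals

$$
-2W_i\theta+\delta W_i\,(2/\delta)\,\theta=0.
$$

Hence $\dot\varepsilon=-L_B^{(m)}\varepsilon$ in mode $m$, where $L_B^{(m)}$ is the grounded Laplacian of that mode. There are finitely many modes, so Corollary 2 gives

$$
\gamma=\min_m\lambda_{\min}\big(\operatorname{sym}(L_B^{(m)})\big)>0.
$$

The error is continuous, and $\frac{d}{dt}\|\varepsilon\|_2^2\le-2\gamma\|\varepsilon\|_2^2$ between switches. Integration gives the stated bound. ∎
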